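# Does the Warped Drift Determine the Drift of a Diffusion Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The warped kernel estimator for i.i.d. diffusion paths first estimates $\beta=b\circ F^{-1}$, where $b$ is the drift and $F$ is the distribution function of the mean occupation measure. Unlike in regression, $F$ depends on $b$. We ask whether $\beta$ determines $b$ when the diffusion coefficient is a known constant. Every bounded function is a warped drift. A nonincreasing Lipschitz drift is determined by its warped drift, with a two-sided stability inequality when there is no burn-in. In general the answer is no: for every observation window, arbitrarily many bounded Lipschitz drifts can have the same warped drift, and this persists under perturbations of $\beta$.

**MSC2020 subject classifications.** 62M05; 62G05; 60J60.

**Contents.** 1. Introduction. 2. Existence, uniqueness and stability. 3. Many drifts with the same warped drift. 4. Proofs.

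## 1. Introduction

Fix $0\le t_0<T$, $x_0\in\mathbb R$ and $\sigma>0$, and let $X$ solve
$$X_t=x_0+\int_0^tb(X_s)\,ds+\sigma W_t,\tag{1}$$
where $W$ is a Brownian motion.

The nonparametric estimation of $b$ from independent copies $X^1,\dots,X^N$ of $X$ has been studied by projection methods (Comte and Genon-Catalot [3], Denis et al. [4]) and by kernel methods (Marie and Rosier [12]). In [13], Marie and Rosier adapt to this model the warping device of nonparametric regression (Stute [16], Kerkyacharian and Picard [11], Chagny [2]). With $T_0:=T-t_0$, a kernel $K$ and $K_h:=h^{-1}K(\cdot/h)$, put
$$F_b(x):=\frac1{T_0}\int_{t_0}^T\mathbb P(X_t\le x)\,dt,\qquad \widehat\beta_{N,h}(z):=\frac1{NT_0}\sum_{i=1}^N\int_{t_0}^TK_h(z-F_b(X^i_t))\,dX^i_t.$$
Their estimator is $\widehat b_{N,h}:=\widehat\beta_{N,h}\circ F_b$. Its first stage $\widehat\beta_{N,h}$ estimates the *warped drift*
$$\beta_b:=b\circ F_b^{-1}:(0,1)\to\mathbb R,$$
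and their risk bound depends on $b$ only through $\beta_b$.

In regression the design is fixed, so warping is a linear isometry. Here the drift generates its own design, and $b\mapsto\beta_b$ is nonlinear. **Is this map still a reparametrization of the model?** The stationary case suggests that it is. There, the invariant distribution function solves $\frac{\sigma^2}2F'=\int_0^{F}\beta$, so $\beta$ determines $b$ up to a translation, which a known starting point might be expected to remove.

Equivalently, the question is whether the equation
$$dX_t=\beta(F(X_t))\,dt+\sigma\,dW_t,\qquad X_0=x_0,\qquad F(x)=\frac1{T_0}\int_{t_0}^T\mathbb P(X_t\le x)\,dt\tag{2}$$
is well posed. The closest earlier work concerns rank-based diffusions, in which $F$ is replaced by the distribution function of $X_t$. For these, Jourdain and Reygner [7] prove uniqueness of the marginals for every continuous $\beta$, and contraction in Wasserstein distance. In (2) the rank also involves the future. This occurs in rank-based mean field games as well (Bayraktar and Zhang [1]), where the rank enters a terminal reward. The identification of a drift from given marginal laws (Guan et al. [6], Schwank and Drton [14]) is a different problem, since no marginal is given here. We know of no earlier study of (2).

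Section 2 shows that every bounded function is a warped drift, and that warping loses nothing at a nonincreasing Lipschitz drift. Section 3 contains the main result: in general, arbitrarily many drifts can share one warped drift. All proofs are in Section 4.

**Notations and basic definitions:**

- $\|\cdot\|_2$ is the norm of $\mathbb L^2((0,1))$, and $\|\cdot\|_\infty$ is the uniform norm.
- For a weight $w\ge0$ on $\mathbb R$, $\|\varphi\|_w^2:=\int\varphi^2w$.
- $\mathbb P_b$ is the law of $(X_t)_{t\le T}$, and $\mathrm{KL}$ is the Kullback–Leibler divergence.
- Functions which agree almost everywhere are identified.

## 2. Existence, uniqueness and stability

The following assumption is in force throughout.

**Assumption 2.1.** The constant $\sigma$ is fixed, and every drift is a Borel function of at most linear growth.

**Remark 2.2.** Equation (1) then has a unique strong solution (Zvonkin [17] and localization). It is strong Markov and has moments of all orders. By Girsanov's theorem (see [8], Sections 3.5 and 5.3), $\mathbb P_b$ is equivalent to the law of $x_0+\sigma W$. Hence $F_b$ has a positive density $f_b$ and is a homeomorphism from $\mathbb R$ onto $(0,1)$. Moreover, $\beta_b=\beta$ if and only if $b=\beta\circ F_b$.

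Warping places no constraint on a bounded target.

**Proposition 2.3.** *Every bounded Borel function $\beta$ on $(0,1)$ is the warped drift of at least one drift. If $\beta$ is Lipschitz, then every such drift is bounded and Lipschitz.*

The next two theorems compare a well-behaved drift $b$ with an arbitrary drift $c$.

**Theorem 2.4.** *Let $b$ be Lipschitz, with $-L\le b'\le L_+$ almost everywhere, where $L,L_+\ge0$ satisfy*
$$2(e^{L_+T}-1)<e^{-LT}.\tag{3}$$
*If $\beta_c=\beta_b$, then $c=b$.*

**Theorem 2.5.** *Assume that $t_0=0$, and that $b$ is nonincreasing and $L$-Lipschitz with $L>0$. Then, for every drift $c$,*
$$\frac{\|\beta_c-\beta_b\|_2}{1+LT}\ \le\ \|c-b\|_{f_c}\ \le\ 2(1+LT)^2\,\|\beta_c-\beta_b\|_2 .$$

Some comments on these results are in order.

- Condition (3) holds for every nonincreasing Lipschitz drift, whatever $t_0$ and $T$. This covers the Langevin model of [13]. It also holds for any Lipschitz drift with $T\|b\|_{\rm Lip}\le1/4$.
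- By Proposition 2.3 and Theorem 2.4, each nonincreasing Lipschitz $\beta$ is the warped drift of exactly one drift.
- Let $b$ be Lipschitz, and let $K$ be symmetric, continuously differentiable and compactly supported. After a change of variable, Proposition 2.4 of [13] reads
$$\mathbb E\|\widehat\beta_{N,h}-\beta_b\|_2^2\le\|K_h*(\beta_b\mathbf 1_{(0,1)})-\beta_b\|_2^2+\frac{2\int K^2}{Nh}\Big(\|\beta_b\|_2^2+\frac{\sigma^2}{T_0}\Big).\tag{4}$$
By Itô's formula, $\widehat\beta_{N,h}$ is almost surely bounded, so it is the warped drift of some drift. In the setting of Theorem 2.5, every such drift $\check b$ satisfies
$$\mathrm{KL}(\mathbb P_{\check b}\,|\,\mathbb P_b)=\frac T{2\sigma^2}\|\check b-b\|_{f_{\check b}}^2\le\frac{2T(1+LT)^4}{\sigma^2}\|\widehat\beta_{N,h}-\beta_b\|_2^2 .$$
Thus the first stage can be unwarped without using $F_b$ a second time, at the cost of a constant factor.

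## 3. Many drifts with the same warped drift

Without a restriction on the drift, uniqueness fails on every observation window.

**Theorem 3.1.** *For all $0\le t_0<T$, $x_0\in\mathbb R$, $\sigma>0$ and $k\ge1$, there exist a nonzero step function $\beta_*$ and $\eta>0$ with the following property. Every Borel function $\beta$ such that*
$$\|\beta\|_\infty\le2\|\beta_*\|_\infty\quad\text{and}\quad\|\beta-\beta_*\|_2\le\eta$$
*is the warped drift of at least $2^k$ distinct drifts.*

This has several consequences.

- These functions $\beta$ include a nonempty open subset of $C^0([0,1])$, and hence some polynomials. For a polynomial $\beta$, the $2^k$ drifts are bounded and Lipschitz, so they satisfy the assumptions of [13].
- For these drifts, $\widehat\beta_{N,h}$ has the same mean for all $N$ and $h$. By (4), it has the same limit when $h\to0$ and $Nh\to\infty$. So no continuous map from $\mathbb L^2((0,1))$ to $\mathbb L^2_{\rm loc}(\mathbb R)$ turns $\widehat\beta_{N,h}$ into a consistent estimator of each of them. The second use of $F_b$ in $\widehat b_{N,h}$ supplies information that $\beta_b$ does not contain.
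- By Brownian scaling, there are examples with arbitrarily small Lipschitz constants on long enough horizons.
- Equation (2) can have arbitrarily many solutions for a smooth $\beta$, in contrast with the rank-based equation of [7].

The mechanism comes from a small Markov chain. Take three states in a row, with forward rates $1,1,1$, the last of which is an exit rate. The exit time from the first state has the same law whether the two backward rates are $(1,2)$ or $(2,1)$. We realize such states as wells of the drift, shaped so that the warped drift cannot distinguish two chains close to these. Then $k$ such groups are placed in series.

Two classical ideas are used. Passage times of birth and death chains depend only on a spectrum (Karlin and McGregor [9], Keilson [10]), and diffusions in deep wells behave like Markov chains (Stone [15], Freidlin and Wentzell [5]). The versions needed here are proved below.

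We do not treat a nonconstant diffusion coefficient, and we do not know whether infinitely many drifts can share a bounded warped drift.

## 4. Proofs

Replacing $X$ by $(X-x_0)/\sigma$ divides the warped drift by $\sigma$ and preserves the Lipschitz constants. So we assume that $x_0=0$ and $\sigma=1$.

Let $\mathcal L_t^x$ be the local time of $X$. For a bounded drift $b$, put $g_t(x):=\mathbb E\mathcal L_t^x$, so that $f_b=(g_T-g_{t_0})/T_0$.

### 4.1. Proof of Proposition 2.3

**Lemma 4.1.** *Fix $A>0$. There are positive continuous functions $\underline f$ and $\overline f$, with $\overline f$ bounded and integrable, such that the set $\mathcal G_A$ of distribution functions with a density between $\underline f$ and $\overline f$ has the following properties.*

1. *$\mathcal G_A$ is convex and compact for $\|\cdot\|_\infty$, and it contains $F_b$ whenever $\|b\|_\infty\le A$.*
2. *If $b$ and $c$ are bounded by $A$, then $\|F_b-F_c\|_\infty^2\le T_0\|b-c\|_{\overline f}^2/4$.*
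3. *For every bounded Borel $\gamma$, the map $G\mapsto\gamma\circ G$ is continuous from $\mathcal G_A$ to $\mathbb L^2(\overline f)$. If the functions $\gamma_n$ are uniformly bounded and $\|\gamma_n\|_2\to0$, then $\sup_{G\in\mathcal G_A}\|\gamma_n\circ G\|_{\overline f}\to0$.*

*Proof.* Let $\mathbb E_0$ be the Wiener expectation and $\mathcal E:=d\mathbb P_b/d\mathbb P_0$. Both $\mathbb E_0\mathcal E^2$ and $\mathbb E_0\mathcal E^{-1}$ are at most $e^{A^2T}$. The strong Markov property at the hitting time of $x$ gives $\mathbb E_0(\mathcal L_T^x)^2\le2Te^{-x^2/(2T)}$. By the Cauchy–Schwarz inequality,
$$f_b(x)\le\frac{g_T(x)}{T_0}\le\frac{\sqrt{2T}}{T_0}e^{A^2T/2-x^2/(4T)}=:\overline f(x),$$
$$f_b(x)\ge\frac{e^{-A^2T}}{T_0}\Big(\mathbb E_0\sqrt{\mathcal L_T^x-\mathcal L_{t_0}^x}\Big)^2=:\underline f(x).$$
The function $\underline f$ is positive and continuous. Point 1 follows from Ascoli's theorem and the uniform bound on the tails. Point 2 is Pinsker's inequality, because $\mathrm{KL}(\mathbb P_b|\mathbb P_c)=\frac12\int(b-c)^2g_T$.

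For $R>0$ and $G\in\mathcal G_A$,
$$\|\gamma\circ G\|_{\overline f}^2\le\|\gamma\|_2^2\sup_{[-R,R]}(\overline f/\underline f)+\|\gamma\|_\infty^2\int_{|x|>R}\overline f .$$
This proves the second claim of Point 3. The first claim is clear for $\gamma\in C^0([0,1])$. It extends to bounded Borel $\gamma$ by the second claim and approximation in $\mathbb L^2$. ∎

Take $A>\|\beta\|_\infty$. By Lemma 4.1, $G\mapsto F_{\beta\circ G}$ is a continuous map from $\mathcal G_A$ to itself. Schauder's theorem gives a fixed point $G$, and $b:=\beta\circ G$ satisfies $\beta_b=\beta$.

Any drift with $\beta_b=\beta$ equals $\beta\circ F_b$. It is thus bounded by $A$, so $F_b\in\mathcal G_A$ is Lipschitz. Hence $b$ is Lipschitz when $\beta$ is. ∎

### 4.2. Proof of Theorem 2.4

Let $X$ and $Y$ solve (1) with drifts $b$ and $c$ and the same Brownian motion. Put
$$Z:=X-Y,\qquad\psi:=F_b^{-1}\circ F_c,\qquad\zeta(y):=\psi(y)-y.$$
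The quantile coupling is optimal on the line. So, for $p\ge1$,
$$\int|\zeta|^pf_c\le\frac1{T_0}\int_{t_0}^T\mathbb E|Z_t|^p\,dt<\infty.\tag{5}$$

First, there is a constant $\mathfrak c_1$ such that, for every Borel $\varphi\ge0$,
$$\mathbb E\int_0^T\varphi(Y_s)\,ds\le\mathfrak c_1\int\varphi f_c.\tag{6}$$
This is clear if $t_0=0$. Otherwise, let $\varrho$ be the first return of $Y$ to $0$ after it hits $1$. By the strong Markov property,
$$\mathbb E\int_{t_0}^T\varphi(Y_t)\,dt\ge\int_0^{t_0}\mathbb P(t_0-s\le\varrho\le T-s)\,\mathbb E\varphi(Y_s)\,ds .$$
By equivalence with the Wiener measure, $\varrho$ has no atom in $[0,T]$ and charges every open subinterval of it. So the probability above is a positive continuous function of $s\in[0,t_0]$, which proves (6).

Now, $\beta_c=\beta_b$ means that $c=b\circ\psi$. Hence
$$\dot Z_t=b(X_t)-b(\psi(Y_t))=\kappa_t\,(Z_t-\zeta(Y_t))\quad\text{with }\kappa_t\in[-L,L_+].$$
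Solving this equation gives $|Z_t|\le\int_0^t\omega_s|\zeta(Y_s)|\,ds$, where $\omega_s:=|\kappa_s|\exp(\int_s^t\kappa)$ is bounded by a constant $\mathfrak c_2$. Since $|\kappa|=2\kappa^+-\kappa$,
$$\int_0^t\omega_s\,ds\le2(e^{L_+T}-1)+1-e^{-LT}=:\vartheta,$$
and $\vartheta<1$ by (3). Hölder's inequality, (5) and (6) give
$$\int|\zeta|^pf_c\le\vartheta^{p-1}\mathfrak c_2\,\mathbb E\int_0^T|\zeta(Y_s)|^p\,ds\le\vartheta^{p-1}\mathfrak c_1\mathfrak c_2\int|\zeta|^pf_c .$$
The constants do not depend on $p$. Taking $p$ large yields $\zeta=0$, and so $c=b$. ∎

### 4.3. Proof of Theorem 2.5

Keep the notations $X,Y,Z,\psi,\zeta$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbb L^2(\Omega\times[0,T],\mathbb P\otimes dt/T)$. On this probability space, $X$ and $\overline X:=\psi(Y)$ have the same law. Write
$$\dot Z=D+E,\qquad D:=b(X)-b(\overline X),\qquad E:=(\beta_b-\beta_c)(F_c(Y)).$$
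Then $\|E\|=\Delta:=\|\beta_b-\beta_c\|_2$ and $\|Z\|\le T\|\dot Z\|$.

We first prove a quantitative form of the rearrangement argument behind Wasserstein contraction for rank-based equations (compare [7]):
$$\langle Z,D\rangle\le-\frac{\|D\|^2}{2L}.\tag{7}$$
The variable $b(\overline X)$ is a nonincreasing function of $Y$, and it has the same law as $b(X)$. So $\langle Y,D\rangle\ge0$ by the Hardy–Littlewood inequality. Next, a primitive $B$ of $b$ is concave with $L$-Lipschitz derivative, so
$$B(X)\le B(\overline X)+b(\overline X)(X-\overline X)-\frac{D^2}{2L}.$$
Integrating, and using twice that $X$ and $\overline X$ have the same law,
$$\langle X,D\rangle=\langle\overline X-X,b(\overline X)\rangle\le-\frac{\|D\|^2}{2L}.$$
This proves (7).

Since $\langle Z,\dot Z\rangle=\mathbb E(Z_T^2)/(2T)\ge0$, Inequality (7) gives
$$\|D\|^2\le2L\|Z\|\Delta\le2LT\Delta(\|D\|+\Delta).$$
So $\|D\|\le(1+2LT)\Delta$ and $\|\dot Z\|\le2(1+LT)\Delta$. Therefore
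$$\|b-c\|_{f_c}=\|b(Y)-c(Y)\|\le L\|Z\|+\|\dot Z\|\le2(1+LT)^2\Delta .$$

Conversely, since $b$ is nonincreasing, $|Z_t|\le\int_0^t|b-c|(Y_s)\,ds$. By (5), $\|\zeta\|_{f_c}\le\|Z\|\le T\|b-c\|_{f_c}$. Hence
$$\Delta=\|b\circ\psi-c\|_{f_c}\le L\|\zeta\|_{f_c}+\|b-c\|_{f_c}\le(1+LT)\|b-c\|_{f_c}.\qquad∎$$

### 4.4. Proof of Theorem 3.1

The proof uses two technical results: one on a Markov chain, and one on its approximation by a diffusion.

Put $m:=3k$, and consider the parameter
$$\theta=(\tau,\lambda_1,\dots,\lambda_m,\nu_1,\dots,\nu_{m-1})\in\Theta:=(t_0,T)\times(0,\infty)^{2m-1}.$$
For $j<m$, set $(\mu_j,\ell_j):=(\nu_j,0)$ if $3\nmid j$, and $(\mu_j,\ell_j):=(0,\nu_j)$ if $3\mid j$. Set also $\mu_m:=0$ and $S:=T-\tau$.

Let $\xi$ be the Markov chain on $\{1,\dots,m+1\}$, started at $1$, which jumps from $j$ to $j+1$ at rate $\lambda_j$ and from $j+1$ to $j$ at rate $\mu_j$. Put $q_j(s):=\mathbb P(\xi_s=j)$ and $r_j(s):=\mathbb P(\xi_s>j)$. Define the smooth map $\Psi:\Theta\to\mathbb R^{2m}$ by
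$$\Psi(\theta):=\Big(\tau-t_0;\ \Big(\int_0^Sq_j\Big)_{1\le j\le m};\ \big(\ell_{j-1}r_{j-1}(S)+r_j(S)\big)_{2\le j\le m}\Big).$$

**Lemma 4.2.** *There exist $d\in\mathbb R^{2m}$ and $2^k$ distinct points of $\Theta$ at which $\Psi=d$ and $D\Psi$ is invertible.*

For $\theta$ in a compact subset of $\Theta$ and $\Lambda$ large, define $v_1<w_1<\dots<v_m<w_m$ by
$$v_1:=\Lambda^2\tau,\qquad w_j-v_j:=\frac1{2\Lambda}\log\frac{2\Lambda^2}{\lambda_j},\qquad v_{j+1}-w_j:=\begin{cases}\dfrac1{2\Lambda^2}\log\dfrac{2\Lambda^2}{\mu_j}&\text{if }3\nmid j,\\[2mm]\ell_j\dfrac{\log\Lambda}\Lambda&\text{if }3\mid j.\end{cases}$$
For fixed $\Lambda$, these points determine $\theta$. Let $b_\theta$ be equal to $-\Lambda$ on $\bigcup_j[v_j,w_j]$ and to $\Lambda^2$ elsewhere. Its wells are at the points $v_j$ and its barriers at the points $w_j$.

For a continuous distribution function $G$, put
$$\Psi_\Lambda(\theta,G):=T_0\Big(G(v_1);\ \big(G(w_j)-G(v_j)\big)_{1\le j\le m};\ \Big(\frac\Lambda{\log\Lambda}\int_{w_{j-1}}^{w_j}b_\theta\,dG\Big)_{2\le j\le m}\Big).$$
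The integral equals $\Lambda^2(G(v_j)-G(w_{j-1}))-\Lambda(G(w_j)-G(v_j))$. Hence
$$\Psi_\Lambda(\theta,G)=\mathsf M_\Lambda\big(G(v_1),G(w_1),\dots,G(v_m),G(w_m)\big),\tag{8}$$
where the matrix $\mathsf M_\Lambda$ is invertible and depends on neither $\theta$ nor $G$.

**Proposition 4.3.** *As $\Lambda\to\infty$, $\Psi_\Lambda(\theta,F_{b_\theta})\to\Psi(\theta)$ uniformly on compact subsets of $\Theta$.*

These two results are proved in Subsubsections 4.4.2 and 4.4.3.

#### 4.4.1. Steps of the proof

**Step 1. Choice of $\Lambda$.** Let $\theta^1,\dots,\theta^{2^k}$ be the points of Lemma 4.2, and put $J_n:=D\Psi(\theta^n)$. Choose $\delta>0$ so small that the closed balls $B_n$ with centre $\theta^n$ and radius $\delta$ are disjoint, lie in $\Theta$, and satisfy
$$|\theta-J_n^{-1}(\Psi(\theta)-d)-\theta^n|\le\delta/3\quad\text{on }B_n.$$
Put $\mathcal N_n(\theta,G):=\theta-J_n^{-1}(\Psi_\Lambda(\theta,G)-d)$. By Proposition 4.3, we can fix $\Lambda>1$ such that, for all $n$,
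$$|\mathcal N_n(\theta,F_{b_\theta})-\theta^n|\le2\delta/3\quad\text{on }B_n.\tag{9}$$
We use Lemma 4.1 with $A:=4\Lambda^2$. The map $\theta\mapsto b_\theta$ is continuous into $\mathbb L^2(\overline f)$, so $\theta\mapsto F_{b_\theta}$ is continuous.

**Step 2. Definition of $\beta_*$.** By (9) and Brouwer's theorem, $\Psi_\Lambda(\theta,F_{b_\theta})=d$ for some $\theta\in B_1$. By (8), the vector $(u_1,u_1',\dots,u_m,u_m'):=\mathsf M_\Lambda^{-1}d$ therefore satisfies $0<u_1<u_1'<\dots<u_m'<1$.

Let $\beta_*$ be equal to $-\Lambda$ on $\bigcup_j[u_j,u_j']$ and to $\Lambda^2$ elsewhere. For $\theta\in\bigcup_nB_n$ and $G\in\mathcal G_A$, Equality (8) gives
$$\Psi_\Lambda(\theta,G)=d\ \Longrightarrow\ G(v_j)=u_j\text{ and }G(w_j)=u_j'\text{ for all }j\ \Longrightarrow\ b_\theta=\beta_*\circ G.\tag{10}$$

**Step 3. One drift in each ball.** Let $\|\beta\|_\infty\le2\Lambda^2$ and $\|\beta-\beta_*\|_2\le\eta$. For $(\theta,G)\in B_n\times\mathcal G_A$, put
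$$b_{\theta,G}:=b_\theta+(\beta-\beta_*)\circ G,$$
which is bounded by $A$. By Points 2 and 3 of Lemma 4.1, $\|F_{b_{\theta,G}}-F_{b_\theta}\|_\infty\to0$ as $\eta\to0$, uniformly in $(\beta,\theta,G)$. By (8) and (9), we can thus fix $\eta>0$ such that, for every $n$, the map
$$(\theta,G)\longmapsto\big(\mathcal N_n(\theta,F_{b_{\theta,G}}),\,F_{b_{\theta,G}}\big)$$
sends $B_n\times\mathcal G_A$ into itself. It is continuous by Lemma 4.1, so Schauder's theorem provides a fixed point $(\theta,G)$.

Put $b^n:=b_{\theta,G}$. Then $G=F_{b^n}$ and $\Psi_\Lambda(\theta,G)=d$. By (10),
$$b^n=\beta_*\circ G+(\beta-\beta_*)\circ G=\beta\circ F_{b^n}.$$
So the warped drift of $b^n$ is $\beta$.

Finally, $b^n$ determines $G$, hence the points $v_j=G^{-1}(u_j)$ and $w_j=G^{-1}(u_j')$, hence $\theta\in B_n$. The balls are disjoint, so the $2^k$ drifts $b^n$ are distinct. ∎

#### 4.4.2. Proof of Lemma 4.2

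For $1\le i\le k$, call *block $i$* the states $3i-2$, $3i-1$ and $3i$. Since $\mu_{3i}=0$, the chain crosses the blocks one after the other and never returns. Within a block, we shift the indices and write its rates as $a=(\lambda_1,\lambda_2,\lambda_3,\mu_1,\mu_2)$.

The generator killed at the exit of block $i$ has characteristic polynomial $\chi_i(z)=z^3+\alpha_1z^2+\alpha_2z+\alpha_3$, where
$$\begin{aligned}\alpha_1&=\lambda_1+\lambda_2+\lambda_3+\mu_1+\mu_2,\\ \alpha_2&=\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3+\lambda_1\mu_2+\lambda_3\mu_1+\mu_1\mu_2,\\ \alpha_3&=\lambda_1\lambda_2\lambda_3.\end{aligned}$$
By Cramer's rule, the time needed to cross the block has Laplace transform $\chi_i(0)/\chi_i(z)$. So $H_i(s):=\int_0^sr_{3i}$ has Laplace transform
$$\widehat H_i(z)=z^{-2}\prod_{l\le i}\frac{\chi_l(0)}{\chi_l(z)}.\tag{11}$$
In particular, $H_i$ depends on the rates only through the vectors $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ of the blocks $l\le i$. We put $H_0(s):=s$.

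**Step 1. The coordinates of a block.** Five coordinates of $\Psi$ are attached to block $i$: the three integrals of its $q_j$, and the values $r_{3i-1}(S)$ and $r_{3i}(S)$. The forward equations give
$$r_{3i}'=\lambda_3q_{3i},\qquad q_{3i}'=\lambda_2q_{3i-1}-(\lambda_3+\mu_2)q_{3i}.$$
Hence, with $H_{i-1}$, $H_i$ and the derivatives of $H_i$ evaluated at $S$,
$$\begin{gathered}\int_0^S(q_{3i-2}+q_{3i-1}+q_{3i})=H_{i-1}-H_i,\qquad r_{3i}(S)=H_i',\qquad\int_0^Sq_{3i}=\frac{H_i'}{\lambda_3},\\ r_{3i-1}(S)=H_i'+\frac{H_i''}{\lambda_3},\qquad\int_0^Sq_{3i-1}=\frac{\rho H_i''}{\alpha_3},\end{gathered}\tag{12}$$
where
$$\rho:=\lambda_1\big(1+\varepsilon_i(\lambda_3+\mu_2)\big),\qquad\varepsilon_i:=H_i'(S)/H_i''(S).$$
Both $H_i'(S)$ and $H_i''(S)$ are positive.

**Step 2. Two choices for each block.** For $\varepsilon\in\mathbb R$, consider
$$\Gamma_\varepsilon(a):=\big(\alpha_1,\alpha_2,\alpha_3,\lambda_3,\lambda_1(1+\varepsilon(\lambda_3+\mu_2))\big).$$
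We have
$$\Gamma_0(1,1,1,1,2)=\Gamma_0(1,1,1,2,1)=(6,8,1,1,1).$$
The Jacobian determinant of $\Gamma_0$ is $\pm\lambda_1\lambda_3(\lambda_1+\mu_1-\lambda_3-\mu_2)$, which is nonzero at both points. By the implicit function theorem, for small $\varepsilon$ the equation $\Gamma_\varepsilon(a)=(6,8,1,1,1)$ has two distinct solutions in $(0,\infty)^5$, and $D\Gamma_\varepsilon$ is invertible at both.

Compute $H_i$ and $\varepsilon_i$ from (11) with $\alpha=(6,8,1)$ in every block. Then $H_i$ is a power series with leading term $s^{3i+1}/(3i+1)!$, so $\varepsilon_i\sim S/(3i)$ as $S\to0$.

Take $S\in(0,T_0)$ small and $\tau:=T-S$. In each block $i$, choose either of the two solutions for $\varepsilon=\varepsilon_i$. This gives $2^k$ choices. For all of them, every block has $\alpha=(6,8,1)$, $\lambda_3=1$ and $\rho=1$. So the quantities in (12) do not depend on the choice.

The remaining coordinates of $\Psi$ are $\tau-t_0$ and, for $1\le i<k$, $\ell_{3i}r_{3i}(S)+r_{3i+1}(S)$. We make the latter equal to $2$ by taking
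$$\ell_{3i}:=\frac{2-r_{3i+1}(S)}{r_{3i}(S)}>0,$$
which does not affect the chain. We obtain $2^k$ points with the same image $d$.

**Step 3. Invertibility.** Order the variables as follows: $\tau$, the rates of blocks $1,\dots,k$, and then the $\ell_{3i}$. With the coordinates in the same order, $D\Psi$ is block triangular. Its diagonal entries for $\tau$ and $\ell_{3i}$ are $1$ and $r_{3i}(S)>0$. It remains to treat block $i$, with $\tau$ and the earlier blocks frozen.

Let $Q$ be the function with Laplace transform $z\widehat H_i(z)/\chi_i(z)$. At our points, it is a power series with leading term $s^{3i+3}/(3i+3)!$. Differentiating (11) gives
$$\partial_{\alpha_1}H_i=-Q',\qquad\partial_{\alpha_2}H_i=-Q,\qquad\partial_{\alpha_3}H_i=\frac{Q''+\alpha_1Q'+\alpha_2Q}{\alpha_3}.$$
So the Jacobian determinant of $\alpha\mapsto(H_i,H_i',H_i'')(S)$ is $\pm\alpha_3^{-1}$ times the Wronskian of $(Q,Q',Q'')$ at $S$. The Wronskian of $(s^p,s^{p-1},s^{p-2})$ is $-2s^{3p-6}$. Hence this determinant is equivalent to a nonzero multiple of $S^{9i+3}$ as $S\to0$. We take $S$ small enough for it to be nonzero for all $i\le k$.

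Now consider a first-order variation of $a$ which leaves the five quantities in (12) unchanged. Reading (12) in order, it leaves $H_i$, $H_i'$, $\lambda_3$ and $H_i''$ unchanged. So it leaves $\alpha$ and $\varepsilon_i$ unchanged, and then $\rho$ by the last equality in (12). The variation thus lies in the kernel of $D\Gamma_{\varepsilon_i}$, and it is zero. ∎

#### 4.4.3. Proof of Proposition 4.3

Since $\Psi$ is continuous, it suffices to let $\Lambda\to\infty$ along a sequence, with parameters converging in $\Theta$. We use the same letters for the parameters and for their limits. Let $X$ solve (1) on $[0,\infty)$ with $b=b_\theta$. Put
$$R_t(x):=\mathbb P(X_t>x),\qquad\pi(x):=\exp\Big(2\int_0^xb\Big),$$
$$w_0:=v_1-1,\qquad v_{m+1}:=w_m+1,\qquad v_j^+:=v_j+\frac{\sqrt{\log\Lambda}}\Lambda,\qquad I_j:=[v_j^+,v_{j+1}].$$
For large $\Lambda$, we have $w_0>0$ and $w_j\in I_j$ for $1\le j\le m$. The terms $O(\cdot)$ and $o(\cdot)$ below are uniform in $t\in[0,T+1]$.

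By construction, for $1\le j\le m$,
$$\frac{\pi(w_j)}{\pi(v_j)}=\frac{\lambda_j}{2\Lambda^2},\qquad\frac{\pi(w_j)}{\pi(v_{j+1})}=\frac{\mu_j+o(1)}{2\Lambda^2}.\tag{13}$$
So $\pi(w_j)/\pi(w_{j+1})=O(1)$ for $1\le j<m$. Integrating $1/\pi$ on each interval where $b$ is constant gives
$$\int_{v_j}^\infty\frac1\pi=O\Big(\frac1{\Lambda\pi(w_j)}\Big)=O\Big(\frac\Lambda{\pi(v_j)}\Big).\tag{14}$$

**Step 1. Time spent outside the wells.** For $x\ge0$, Tanaka's formula gives
$$\int_x^\infty R_t=\int_x^\infty bg_t+\tfrac12g_t(x).$$
Hence, almost everywhere on $[0,\infty)$,
$$\tfrac12g_t'=bg_t-R_t,\qquad\text{that is,}\qquad(g_t/\pi)'=-2R_t/\pi.\tag{15}$$
The function $g_t$ is bounded, as in the proof of Lemma 4.1, and $\pi(x)\to\infty$ as $x\to\infty$. So
$$g_t(x)=2\pi(x)\int_x^\infty\frac{R_t}\pi\le2\pi(x)\int_x^\infty\frac1\pi .$$
By (14), for $1\le j\le m$,
$$g_t(x)\le\begin{cases}O(\Lambda)\,e^{-2\Lambda(x-v_j)}&\text{on }[v_j,w_j],\\ \Lambda^{-2}+O(\Lambda)\,e^{-2\Lambda^2(v_j-x)}&\text{on }[w_{j-1},v_j],\\ \Lambda^{-2}&\text{on }[w_m,\infty).\end{cases}$$
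In particular, $g_t(v_j)=O(\Lambda)$ and $g_t(w_j)=O(1/\Lambda)$ for $1\le j\le m$, and
$$\int_0^{T+1}\mathbb P\big(X_t\in[w_0,v_1]\cup I_1\cup\dots\cup I_m\big)\,dt\longrightarrow0.\tag{16}$$

**Step 2. Arrival at the first well.** We always have $X_t\le\Lambda^2t+W_t$, with equality until $X$ hits $v_1$. This hitting time therefore tends to $\tau$ in probability. By the scale function formula and (14), the probability that $X$ later returns to $w_0$ is
$$\int_{v_1}^\infty\pi^{-1}\Big/\int_{w_0}^\infty\pi^{-1}=O(\Lambda^3e^{-2\Lambda^2}).$$
Consequently,
$$R_t(w_0)\longrightarrow\mathbf 1_{t>\tau}\quad\text{for }t\neq\tau.\tag{17}$$
For the same reasons, $\inf_{s\ge\epsilon}\mathbb P(X_s\ge0)\to1$ for each $\epsilon>0$. A one-dimensional diffusion is stochastically increasing in its starting point. So the Markov property at time $s$ gives, for each $\epsilon>0$,
$$R_{t+s}(x)\ge\mathbb P(X_s\ge0)\,R_t(x)\ge R_t(x)-o(1),\tag{18}$$
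uniformly in $s\ge\epsilon$ and $x\in\mathbb R$.

**Step 3. Convergence to the chain.** Put $M_j(t):=\int_{v_j}^{w_j}g_t$ for $1\le j\le m$, and $M_{m+1}:=0$. By (16), for $j\le m$,
$$M_j(t)=\int_0^t\big(R_s(w_{j-1})-R_s(w_j)\big)\,ds+o(1).\tag{19}$$
Integrating the first form of (15) over $[v_j,w_j]$ gives $g_t(v_j)/(2\Lambda)=M_j(t)+o(1)$. This also holds for $j=m+1$, by Step 1.

Now integrate the second form of (15) over $[v_j,v_{j+1}]$, and multiply by $\Lambda\pi(w_j)$. By (13),
$$\lambda_jM_j(t)-\mu_jM_{j+1}(t)=\int_{v_j}^{v_{j+1}}R_t(y)\,\frac{2\Lambda\pi(w_j)}{\pi(y)}\,dy+o(1).$$
The weight $2\Lambda\pi(w_j)/\pi$ has mass $1+o(1)$ on $I_j$ and mass $o(1)$ on $[v_j,v_j^+]$. On $I_j$, the function $R_t$ differs from $R_t(w_j)$ by at most $\mathbb P(X_t\in I_j)$. By (16),
$$R_t(w_j)-\lambda_jM_j(t)+\mu_jM_{j+1}(t)\longrightarrow0\quad\text{in }\mathbb L^1([0,T+1],dt).\tag{20}$$

Extend the functions $r_j$ by $0$ on $(-\infty,0)$, so that $r_0=\mathbf 1_{[0,\infty)}$. The forward equations of the chain are
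$$r_j(s)=\lambda_j\int_0^s(r_{j-1}-r_j)-\mu_j\int_0^s(r_j-r_{j+1}),\qquad1\le j\le m,$$
where the last term is absent for $j=m$. By (17), (19) and (20), the functions $t\mapsto R_t(w_j)$ solve the same linear system as the functions $t\mapsto r_j(t-\tau)$, up to errors tending to $0$ in $\mathbb L^1$. Gronwall's lemma gives $R_\cdot(w_j)\to r_j(\cdot-\tau)$ in $\mathbb L^1([0,T+1])$. By (16), $R_\cdot(v_j^+)$ and $R_\cdot(v_{j+1})$ have the same limit.

For $x\in I_j$ and small $\epsilon>0$, Inequality (18) gives
$$\frac1\epsilon\int_{T-2\epsilon}^{T-\epsilon}R_t(v_{j+1})\,dt-o(1)\le R_T(x)\le\frac1\epsilon\int_{T+\epsilon}^{T+2\epsilon}R_t(v_j^+)\,dt+o(1).$$
Let $\Lambda\to\infty$ and then $\epsilon\to0$. Since $r_j$ is continuous,
$$\sup_{x\in I_j}|R_T(x)-r_j(S)|\longrightarrow0\qquad(1\le j\le m).\tag{21}$$

**Step 4. The three groups of coordinates.** Recall that $t_0<\tau$. By (16) and (17),
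$$T_0F_b(v_1)=\int_{t_0}^T(1-R_t(w_0))\,dt+o(1)\longrightarrow\tau-t_0.$$
By (19) and Step 3,
$$T_0\big(F_b(w_j)-F_b(v_j)\big)=M_j(T)-M_j(t_0)\longrightarrow\int_0^Sq_j.$$
Finally, let $2\le j\le m$. Integrating (15) over $[w_{j-1},w_j]$, and using that $g_t=O(1/\Lambda)$ at both ends,
$$T_0\int_{w_{j-1}}^{w_j}b\,dF_b=\int_{w_{j-1}}^{w_j}(R_T-R_{t_0})+O(1/\Lambda).$$
On this interval, $R_{t_0}\le R_{t_0}(w_0)\to0$. In units of $\log\Lambda/\Lambda$, the lengths of the three pieces
$$[w_{j-1},v_j]\subset I_{j-1},\qquad[v_j,v_j^+],\qquad[v_j^+,w_j]\subset I_j$$
tend to $\ell_{j-1}$, $0$ and $1$ respectively. By (21),
$$\frac{T_0\Lambda}{\log\Lambda}\int_{w_{j-1}}^{w_j}b\,dF_b\longrightarrow\ell_{j-1}r_{j-1}(S)+r_j(S).$$
These limits are the coordinates of $\Psi(\theta)$. ∎
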